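\documentclass{elsarticle}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for observer-based boundary control of the sine-Gordon model energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper a short proof of the theorem of Dolgopolik, Fradkov and Andrievsky on output feedback control of the
sine-Gordon energy is given. The theorem states that the energy tends to the prescribed level, provided the closed-loop
system is well-posed, its parameters satisfy explicit inequalities, and the energy never vanishes. The hypotheses are
kept unchanged. One dissipation inequality serves both the estimation error and the plant, and a triangle inequality for
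the square root of the energy leads to one scalar estimate that yields both global existence and the existence of a
limit of the energy.
\end{abstract}

\begin{keyword}
boundary control \sep energy control \sep observer \sep sine-Gordon equation
\MSC[2010] 93C20 \sep 35L71
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper is concerned with steering the energy of a nonlinear distributed system to a prescribed level. For
finite-dimensional systems such problems are treated by the speed-gradient method \cite{Shiriaev00}. Boundary control
laws of this type were proposed for the sine-Gordon and the nonlinear Klein--Gordon equations in \cite{DFA16,DFA18}.
They use the current value of the energy, which depends on the whole state of the system.

An output feedback solution for the sine-Gordon equation was found by Dolgopolik, Fradkov and Andrievsky \cite{DFA}, who
combined the speed-gradient law with a boundary observer of the kind studied by Fridman and Terushkin
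\cite{Fridman2016}. Assuming well-posedness of the closed loop and explicit inequalities on the parameters, they showed
that the energy of the plant tends to the desired level if it never vanishes \cite[Theorem~3]{DFA}. Their proof, the only
one known to us, has five stages. A Lyapunov functional gives the decay of the estimation error. The energies of the
plant and the observer are shown to be bounded. This bound is used to estimate their difference. A second,
sign-switching, functional with a small parameter brings the energy near the desired level, by exponential decay from
above and exponential growth from below. Finally, the energy is shown to stay near this level.

In this paper the same theorem is proved with one functional and without any auxiliary small parameter. The
simplification comes from three observations.
\begin{enumerate}
\item The state of the plant is, like the estimation error, a difference of two solutions of the sine-Gordon equation,
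one of them being zero. Hence one dissipation inequality covers both.
\item The square root of the Hamiltonian is subadditive. Hence the two energies can be compared before they are known to
be bounded, and one scalar inequality then replaces the second, third and fifth stages.
\item If the energy has a wrong limit, then the output is square integrable, and so the energy itself is integrable. This
replaces the fourth stage, on both sides of the desired level at once.
\end{enumerate}

The tools are not new. The functional comes from the multiplier method \cite{Komornik90} and was used for semilinear
equations in \cite{Kobayashi04,Fridman2016}. Our Lemma~\ref{Lem} is the computation made for the estimation error in
\cite[Theorem~1]{DFA}, written for a variable boundary gain. The last exit time argument below also occurs in
\cite{DFA}, and the final step follows the familiar pattern ``passivity plus detectability''
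(cf.~\cite{Byrnes91,Shiriaev00}). No result of these works is used without proof. We quote only Wirtinger's inequality.

Sections~\ref{Sec_Problem} and~\ref{Sec_Control} recall the problem and the control system of \cite{DFA}.
Section~\ref{Sec_Main} contains the proof, the main result being Theorem~\ref{Th_Main}.

\section{Problem Formulation}
\label{Sec_Problem}

Let $k > 0$ and $\beta > 0$. The plant, with input $u$ and output $y$, is
\begin{gather}
  z_{tt} - k z_{xx} + \beta \sin z = 0, \quad t \ge 0, \quad x \in (0, 1), \label{Plant} \\
  z(t, 0) = 0, \quad z_x(t, 1) = u(t), \quad y(t) = z_t(t, 1), \label{PlantBC}
\end{gather}
and its initial state is $(z, z_t)|_{t = 0} = (z^0, z^1)$. For any function $w(t, x)$, not necessarily a solution of
\eqref{Plant}, define the energy
$$
  H(w) = \int_0^1 \left( \frac{w_t^2}{2} + k \frac{w_x^2}{2} + \beta (1 - \cos w) \right) dx,
$$
and write $H(w(t))$ for its value at time $t$. Given $H^* \ge 0$, the control goal is
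\begin{equation} \label{Goal}
  H(z(t)) \to H^* \quad \text{as } t \to \infty.
\end{equation}
Below, $\| \cdot \|$ is the norm in $L_2(0, 1)$, and $W^m_2 = W^m_2(0, 1)$ are the Sobolev spaces. Wirtinger's inequality
\cite[Chapter~VII]{Hardy} is used in the form
\begin{equation} \label{Wirtinger}
  \| v \|^2 \le \frac{4}{\pi^2} \| v_x \|^2 \quad \text{for all } v \in W^1_2 \text{ with } v(0) = 0.
\end{equation}

\section{The Control Law and the Observer}
\label{Sec_Control}

Fix gains $\alpha, \gamma > 0$ and a continuous function $\psi \colon \mathbb{R} \to \mathbb{R}$ with $\psi(0) = 0$ and
$s \psi(s) > 0$ for $s \ne 0$. The observer starts from a state $(\widehat{z}^0, \widehat{z}^1)$ and obeys
\begin{gather}
  \widehat{z}_{tt} - k \widehat{z}_{xx} + \beta \sin \widehat{z} = 0, \quad t \ge 0, \quad x \in (0, 1),
  \label{Observer} \\
  \widehat{z}(t, 0) = 0, \quad \widehat{z}_x(t, 1) = u(t) + \alpha \big( y(t) - \widehat{z}_t(t, 1) \big).
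  \label{ObserverBC}
\end{gather}
The loop is closed by the control law
\begin{equation} \label{Control}
  u(t) = - a(t) y(t), \quad a(t) = \gamma \psi\big( H(\widehat{z}(t)) - H^* \big).
\end{equation}
Multiplying \eqref{Plant} by $z_t$ and integrating by parts gives the energy balance
\begin{equation} \label{Balance}
  \frac{d}{dt} H(z(t)) = k u(t) y(t) = - k a(t) y(t)^2.
\end{equation}

\section{Properties of the Closed-Loop System}
\label{Sec_Main}

We work under the hypotheses of \cite[Theorem~3]{DFA}. The first of them is well-posedness, which is assumed both there
and here.

\begin{assumption} \label{A1}
There is a nonempty set $\mathcal{W}_0 \subseteq W^2_2 \times W^1_2$ such that for all
$(z^0, z^1), (\widehat{z}^0, \widehat{z}^1) \in \mathcal{W}_0$ the system \eqref{Plant}, \eqref{PlantBC},
\eqref{Observer}--\eqref{Control} has a unique sufficiently regular solution on a maximal interval $[0, T_{\max})$. The
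energies $H(z(t))$ and $H(\widehat{z}(t))$ are locally absolutely continuous, and if $T_{\max} < \infty$, their sum tends
to infinity as $t \to T_{\max}$.
\end{assumption}

\begin{remark}
As in \cite{DFA}, ``sufficiently regular'' serves to justify differentiation under the integral sign and integration by
parts with the multipliers $w_t$ and $x w_x$, where $w = z$ or $w = z - \widehat{z}$. The resulting identities,
\eqref{Balance} and \eqref{Identity} below, are needed only in the sense of locally absolutely continuous functions of
$t$. They hold, for example, if $z$ and $\widehat{z}$ belong to $C^j([0, T_{\max}); W^{2 - j}_2)$ for $j = 0, 1, 2$.
\end{remark}

The next assumption collects \cite[Assumption~2]{DFA} and the conditions imposed on $\varepsilon$ and $\alpha$ in
\cite[Theorem~3]{DFA}.

\begin{assumption} \label{A2}
One has $(1 + 4 / \pi^2) \beta < k$, and a number $\varepsilon$ is fixed such that
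\begin{equation} \label{Eps}
  \max\left\{ \beta, \frac{4 \beta}{\pi^2 k - (\pi^2 + 4) \beta} \right\} < \varepsilon < \min\{ 1, k \}
\end{equation}
and $b(\alpha) \le 0$, where $b(s) = \frac{\varepsilon k}{2} s^2 - k s + \frac{\varepsilon}{2}$.
\end{assumption}

From now on $(z, \widehat{z})$ is the solution with arbitrary initial states from $\mathcal{W}_0$.

\subsection{A Dissipation Inequality and the Estimation Error}

Let $e = z - \widehat{z}$. Since $|\sin z - \sin \widehat{z}| \le |e|$ and $|\sin z| \le |z|$, both $w = e$ and $w = z$
satisfy
\begin{equation} \label{Common}
  |w_{tt} - k w_{xx}| \le \beta |w|, \quad w(t, 0) = 0, \quad w_x(t, 1) = - g(t) w_t(t, 1),
\end{equation}
with $g = \alpha$ for $w = e$ and $g = a$ for $w = z$. Put
$$
  V(w) = \int_0^1 \left( \frac{w_t^2}{2} + k \frac{w_x^2}{2} + \varepsilon x w_t w_x \right) dx.
$$

\begin{lemma} \label{Lem}
Under Assumptions \ref{A1} and \ref{A2} there exist $M, \delta > 0$, depending only on $k$, $\beta$ and $\varepsilon$,
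such that for $w = e$ and for $w = z$
\begin{equation} \label{Dissipation}
  0 \le H(w) \le M V(w), \qquad \frac{d}{dt} V(w) + \delta V(w) \le b(g(t)) \, w_t(t, 1)^2.
\end{equation}
\end{lemma}

\begin{proof}
As $\varepsilon < \min\{ 1, k \}$, the functional $V(w)$ lies between two positive multiples of
$\| w_t \|^2 + \| w_x \|^2$. Together with $1 - \cos w \le w^2 / 2$ and \eqref{Wirtinger}, this gives the bound on $H(w)$.

Denote $f = w_{tt} - k w_{xx}$, $p = (w_t^2 + k w_x^2) / 2$ and $q = w_t w_x$. Then $p_t = k q_x + f w_t$ and
$q_t = p_x + f w_x$, whence
\begin{equation} \label{Identity}
  \frac{d}{dt} V(w) = \big[ k q + \varepsilon x p \big]_{x = 0}^{x = 1} - \varepsilon \int_0^1 p \, dx
  + \int_0^1 f (w_t + \varepsilon x w_x) \, dx.
\end{equation}
By \eqref{Common}, the boundary term equals $b(g) w_t(t, 1)^2$, and the last integrand does not exceed
$\frac{\beta}{2} \big( w_t^2 + \varepsilon w_x^2 + (1 + \varepsilon) w^2 \big)$. Therefore, by \eqref{Wirtinger},
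$$
  \frac{d}{dt} V(w) \le b(g) w_t(t, 1)^2 - \frac{\varepsilon - \beta}{2} \| w_t \|^2
  - \frac{\varepsilon \big( \pi^2 k - (\pi^2 + 4) \beta \big) - 4 \beta}{2 \pi^2} \| w_x \|^2.
$$
Both fractions are positive by Assumption~\ref{A2}, and \eqref{Dissipation} follows.
\end{proof}

\begin{theorem} \label{Th_Observer}
Under Assumptions \ref{A1} and \ref{A2}, for all $t \in [0, T_{\max})$
\begin{equation} \label{Comparison}
  \Big| \sqrt{H(z(t))} - \sqrt{H(\widehat{z}(t))} \Big| \le \sqrt{H(e(t))} \le \rho(t),
\end{equation}
where $\rho(t) = \sqrt{M V(e(0))} \exp(- \delta t / 2)$.
\end{theorem}

\begin{proof}
The second inequality follows from \eqref{Dissipation} with $w = e$, because $b(\alpha) \le 0$. For the first one, note
that $\sqrt{2 H(w)}$ is the $L_2$-norm of the vector function
$$
  \Big( |w_t|, \ \sqrt{k} \, |w_x|, \ 2 \sqrt{\beta} \, |\sin(w / 2)| \Big).
$$
Each component is nonnegative, even and subadditive in $w$, since $|\sin(r + s)| \le |\sin r| + |\sin s|$. By the
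triangle inequality in $L_2$, the functional $\sqrt{H}$ is also even and subadditive. It remains to apply this to
$z = \widehat{z} + e$ and $\widehat{z} = z - e$.
\end{proof}

\subsection{Global Existence of Solutions}

We measure the distance to the goal by $d(t) = \big| \sqrt{H(z(t))} - \sqrt{H^*} \big|$. It cannot grow while it exceeds
the error bound $\rho(t)$, which leads to the following estimate.

\begin{theorem} \label{Th_Global}
Under Assumptions \ref{A1} and \ref{A2} one has $T_{\max} = \infty$ and
\begin{equation} \label{Max}
  d(t) \le \max\{ d(s), \rho(s) \} \quad \text{whenever } 0 \le s \le t.
\end{equation}
\end{theorem}

\begin{proof}
Let $m = \max\{ d(s), \rho(s) \}$ and suppose that $d(t) > m$, where $s < t < T_{\max}$. Let $\tau$ be the last instant
in $[s, t]$ with $d(\tau) \le m$. On $(\tau, t]$ one has $d > m \ge \rho$. Hence $H(z) - H^*$ has a constant sign there,
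and by \eqref{Comparison} the same sign is taken by $H(\widehat{z}) - H^*$, and thus by $a$. Now \eqref{Balance} shows
that $d$ is nonincreasing on $[\tau, t]$, so $d(t) \le d(\tau) \le m$, a contradiction.

Thus \eqref{Max} holds on $[0, T_{\max})$. Taking $s = 0$ and using \eqref{Comparison}, we see that both energies are
bounded. So $T_{\max} = \infty$ by Assumption~\ref{A1}.
\end{proof}

\subsection{Achievement of the Control Goal}

The second assertion below, with $H^* > 0$, is \cite[Theorem~3]{DFA}.

\begin{theorem} \label{Th_Main}
Under Assumptions \ref{A1} and \ref{A2}, for all $H^* \ge 0$, $\gamma > 0$ and
$(z^0, z^1), (\widehat{z}^0, \widehat{z}^1) \in \mathcal{W}_0$, either $H(z(t)) \to H^*$ as $t \to \infty$, or
$H(z(t)) = 0$ for all large $t$. In particular, if $H(z(t)) \ne 0$ for all $t \ge 0$, then $H(z(t)) \to H^*$.
\end{theorem}

\begin{proof}
Let $t \to \infty$ and then $s \to \infty$ in \eqref{Max}. Since $\rho(s) \to 0$, we get $\limsup d \le \liminf d$, so the
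bounded function $d$ has a limit. If this limit is zero, \eqref{Goal} holds.

Suppose it is positive. Then the continuous function $H(z(t)) - H^*$ eventually has a constant sign, and so $H(z(t))$
tends to some $L \ne H^*$. By \eqref{Comparison}, $H(\widehat{z}(t)) \to L$ as well. Hence
$a(t) \to a_\infty = \gamma \psi(L - H^*) \ne 0$. Choose $T$ such that $a(t) / a_\infty \ge 1/2$ for $t \ge T$.
Integrating \eqref{Balance} we find
$$
  \frac{k |a_\infty|}{2} \int_T^\infty y^2 \, dt \le | H(z(T)) - L | < \infty.
$$
Integrating \eqref{Dissipation} with $w = z$ and $g = a$ we then obtain
$$
  \frac{\delta}{M} \int_T^\infty H(z(t)) \, dt \le V(z(T)) + \sup_{t \ge T} |b(a(t))| \int_T^\infty y^2 \, dt < \infty.
$$
Therefore $L = 0$, and $a_\infty = \gamma \psi(- H^*) < 0$. By \eqref{Balance}, $H(z(t))$ is nondecreasing on
$[T, \infty)$. Being nonnegative with limit zero, it vanishes there.
\end{proof}

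\begin{remark}
The authors of \cite{DFA} leave open whether the energy can vanish in finite time when $H(z(0)) > 0$ (see their
Remark~6). We do not settle this in general, but \eqref{Identity} shows that a first zero $T > 0$ of $H(z(t))$ must
satisfy $a(T) = 1 / \sqrt{k}$. Indeed, otherwise $2 k a(T) / (1 + k a(T)^2) < \sqrt{k}$. Redefine $V$ and $b$ using some
$\varepsilon > 0$ strictly between these two numbers. Then $b(a(t)) > 0$ near $T$, and $V(z)$ still lies between two
positive multiples of $\| z_t \|^2 + \| z_x \|^2$, as $|q| \le p / \sqrt{k}$. Hence \eqref{Identity} and
\eqref{Wirtinger} give $\frac{d}{dt} V(z) \ge - C V(z)$ near $T$ for some constant $C$, and $V(z)$ cannot reach zero at
$T$. Consequently, if $\gamma \sqrt{k} \, \psi(s) < 1$ for all $s$ (say, $\psi = \tanh$ and $\gamma \le 1 / \sqrt{k}$),
then Assumptions \ref{A1} and \ref{A2} and the condition $H(z(0)) > 0$ suffice for \eqref{Goal}.
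\end{remark}

\section{Conclusions}

The energy control theorem of \cite{DFA} has been derived, under its original hypotheses, from the energy balance, one
dissipation inequality and the subadditivity of $\sqrt{H}$. Exponential decay of the estimation error and global
existence are obtained along the way. Local well-posedness of the closed-loop system remains an assumption, as it is in
\cite{DFA}.

\end{document}
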